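# WEB CACHING WITH NO MEMORY OF EVICTED PAGES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cache of capacity $k$ serves an arbitrary sequence of requests for pages of arbitrary sizes and fetching costs, and each page is forgotten once it is evicted. The best competitive ratio previously known under this restriction was $k$. We give a randomized policy with ratio $O((\log k\log\log k)^2)$. A second policy attains the optimal logarithmic order when the pages have equal sizes, and also when the cache has room for three more pages of the largest size than the cache with which it is compared.

*Keywords:* Web caching; memoryless policy; trackless algorithm; weighted paging; competitive ratio

*2020 Mathematics Subject Classification:* Primary 68W27; 68W20; 60G44

## 1. Introduction

A cache of capacity $k$ receives a sequence of requests for pages. Each page has a size between $1$ and $k$ and a positive cost. A request for a resident page is a *hit* and is free. Any other request is a *miss*: the page must be loaded at its cost, and other pages may have to be evicted to make room. We wish to keep the total cost small without keeping any record of evicted pages. In particular, on a miss we cannot tell whether the page is new or was evicted a moment ago.

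Peköz [11] gave this problem, for Web pages on a proxy server, as the motivation for his memoryless bandit policies. Extending [9], he showed that forgetting discarded arms need not reduce the long-run average reward when one arm is held at a time and its rewards are independent and identically distributed. We treat the caching problem itself, with no assumption on the requests. Performance is measured by the competitive ratio [13], the worst-case ratio of expected cost to the least cost possible in hindsight. In that literature, policies that do not recognize evicted pages are called *trackless* [4]. The case of equal sizes and costs, with few or no remembered pages, is studied in [5] and [7].

For equal sizes and costs, the marking algorithm of [8] is trackless and has ratio $O(\log k)$, which is the best possible order for any policy. Irani [10] used marking within size classes to obtain $O(\log^2k)$ when costs are constant or proportional to size. For general costs, GreedyDual-Size [6] and Landlord [15] are trackless and have ratio $k$. To our knowledge no better trackless bound was known, even for equal sizes. Unrestricted policies do exponentially better. Bansal, Buchbinder and Naor obtained $O(\log k)$ for equal sizes [2] and $O(\log^2 k)$ in general [3], and Adamaszek, Czumaj, Englert and Räcke [1] improved the latter to $O(\log k)$. These policies maintain variables for evicted pages and must recognize such pages when they return. We show that an exponential improvement over $k$ is possible without doing so.

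The obstacle is more than one of storage. The policies of [1], [2] and [3] compute a fractional cache from the requests and then round it at random. The rounding works because the fractional cache does not depend on the random choices. What a trackless policy observes, however, depends on which pages it happened to evict. Our first policy accepts this dependence, and we control it with martingales. Our second removes it by using only statistics of the requests that are the same for every outcome of the random choices.

The policies and theorems are stated in Section 2 and proved in Section 3.

## 2. Main results

Caches start empty, a page is loaded only when requested, and evictions are free. On a hit, a trackless policy is told which resident page was requested. On a miss it is told only the size and cost of the page. The request sequence is finite and is fixed independently of the policy's random choices. Let $\mathrm{OPT}_h$ be the least cost of serving it with a cache of capacity $h$, knowing the whole sequence in advance.

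Round the size and the cost of each page down to powers of two. Pages with the same rounded size $u_\gamma$ and rounded cost $c_\gamma$ form a *class* $\gamma$. Capacity constraints always refer to true sizes.

For the first policy, put $m=1+\lceil\log_2k\rceil$ and call $1,2,4,\dots,2^{m-1}$ the *scales*. Let $r$ be the least positive integer with $2^r\ge10^4m^4r^2$, so that $r\geq 5$ and $r=O(\log\log k)$. Define the nonincreasing function

$$
f(y)=\begin{cases}1,&0\le y\le40r^2,\\ 1/(my),&y>40r^2.\end{cases}
$$

The *density* of class $\gamma$ is the integer $j(\gamma)=\log_2(c_\gamma/u_\gamma)$.

**Policy A.** Each resident page is marked or unmarked. Each class with a resident page has a *level* $x_\gamma\in[0,1]$. A class that becomes empty is forgotten, and starts again at level $0$. With $n_\gamma$ the number of unmarked resident pages of class $\gamma$, put

$$
Y_j(\sigma)=\sum_{\gamma:\ j(\gamma)\ge j,\ u_\gamma\le\sigma}\frac{u_\gamma}{\sigma}\,n_\gamma x_\gamma,
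\qquad
\rho_\gamma=\sum_{\text{scales }\sigma\ge u_\gamma}\frac{u_\gamma}{\sigma}\,f\bigl(Y_{j(\gamma)}(\sigma)\bigr).
\tag{2.1}
$$

On a hit, mark the page. On a miss, let an artificial time $\tau$ run until there is room for the requested page, and then load and mark it. While time runs, the levels rise according to

$$
\frac{\mathrm dx_\gamma}{\mathrm d\tau}=\Bigl(x_\gamma+\frac1k\Bigr)\frac{\rho_\gamma}{c_\gamma},
\tag{2.2}
$$

and each unmarked page of class $\gamma$ is independently evicted at rate $\mathrm dx_\gamma/\mathrm d\tau$. When $x_\gamma$ reaches $1$, evict the remaining unmarked pages of the class, unmark the others, and reset $x_\gamma$ to $0$.

The second policy is compared with a cache of capacity $h$ in either of two cases.

(i) All sizes equal $1$, and $1\le h\le k$ are integers. Here put $g=k$.

(ii) All sizes lie in $[1,w]$, and $w\le h\le k-3w$. Here put $g=k-2w$.

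In both cases put

$$
\varepsilon=\frac{k-h+1}{4k},\qquad L=\ln\Bigl(1+\frac1\varepsilon\Bigr),\qquad F(t)=\min\{1,\varepsilon(\mathrm e^{Lt}-1)\}.
$$

**Policy B.** Draw $\theta$ once, uniformly from $[0,1)$, and keep a clock $v$, initially $0$. The multiples of $2c_\gamma/u_\gamma$ divide the clock into the *phases* of class $\gamma$. When the current phase has lasted for clock time $t$, put $x_\gamma=F(tu_\gamma/c_\gamma)$. Thus $x_\gamma=1$ throughout the second half of a phase.

Let $V_\gamma$ be the total size of the marked pages of the class, and let $M_\gamma$ be its value at the end of the previous phase, initially $0$. Put

$$
d_\gamma=(M_\gamma-V_\gamma)^+,\qquad
y_\gamma=V_\gamma+(1-x_\gamma)d_\gamma,\qquad
z_\gamma=\min\Bigl\{\frac{x_\gamma d_\gamma}{u_\gamma},\Bigl\lfloor\frac{d_\gamma}{u_\gamma}\Bigr\rfloor\Bigr\}.
$$

Serve each request in three steps. The requested page counts as resident throughout, and is physically loaded at the end if necessary.

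1. Mark the requested page.
2. Advance $v$ until $\sum_\gamma y_\gamma\le g$. Whenever a phase of a class ends, evict its unmarked pages and update $M_\gamma$. Then put its marked pages in a fresh uniformly random order and unmark them all, except for the page now being requested.
3. Let $Z_\gamma$ be the sum of $z_{\gamma'}$ over classes with $u_{\gamma'}=u_\gamma$ and $c_{\gamma'}>c_\gamma$, and put
$$N_\gamma=\lfloor Z_\gamma+z_\gamma+\theta\rfloor-\lfloor Z_\gamma+\theta\rfloor.$$
In each class, evict unmarked pages in their random order until their total size is at most $d_\gamma-u_\gamma N_\gamma$.

Both policies are trackless. Policy A stores one mark per resident page and one number per class represented in the cache. Policy B stores the marks, $v$, $\theta$, and one total $M_\gamma$ per class. Its random orders need not be stored, since following them amounts to evicting uniformly among the unmarked pages of a class.

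Our main result covers the general problem, with no extra capacity and no dependence on the range of the costs.

**Theorem 2.1.** *For arbitrary sizes and costs, and for every request sequence, the expected cost of Policy A is at most $1700\,m^2r^2\,\mathrm{OPT}_k$. Its competitive ratio is therefore $O((\log k\log\log k)^2)$.*

The next theorem gives the best possible order in cases (i) and (ii).

**Theorem 2.2.** *In case (i) or (ii), for arbitrary costs and every request sequence, Policy B never exceeds capacity $k$ and has expected cost at most*

$$
540\ln\Bigl(1+\frac{4k}{k-h+1}\Bigr)\mathrm{OPT}_h.
$$

*In particular, weighted paging has a trackless $O(\log k)$-competitive policy.*

**Remark 2.1.** Every randomized policy has ratio $\Omega(\log(k/(k-h+1)))$, even with unlimited memory and equal sizes and costs [8], [14]. Thus in cases (i) and (ii) forgetting costs only a constant factor. For example, if $h=(1-\delta)k$ with $\delta\le\frac12$ and no page is larger than $\delta k/3$, the ratio is $O(\log(1/\delta))$, whereas Landlord's ratio $k/(k-h+1)$ is of order $1/\delta$. Some state is necessary, since a policy that remembers nothing at all has ratio at least $k$ when $h=k$ [12]. We do not know whether the bound in Theorem 2.1 can be reduced to $O(\log k)$, and we have not optimized the constants.

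**Remark 2.2.** Several ingredients are borrowed. Marks and phases come from [8], size classes from [10], and ageing a page in proportion to its size over its cost from [6] and [15]. Exponentially growing eviction probabilities, and the rounding of cumulative sums over cost classes, come from [2]. The scales play the role of the knapsack-cover inequalities in [1] and [3]. The new ingredients in Policy A are the slowing of less dense classes by $f$ and an analysis that needs no rounding. In Policy B they are the use of the totals $M_\gamma$ in place of page identities and the idle second half of each phase, which pays for the resulting errors.

## 3. The proofs

Fix the request sequence and an optimal offline policy, and write $\mathrm{OPT}$ for its cost. Its capacity is $k$ in Section 3.1 and $h$ in Section 3.2.

A *life* of a page begins when a request for it has been served, and ends when the next request for it arrives, if there is one. A life is *doomed* if the offline policy evicts the page during it, and *safe* otherwise. The lives and their types are not random. A life $q$ inherits the quantities $u_q$, $c_q$, $j(q)$ and $\rho_q$ from its class. Each offline eviction follows a separate load, so the total cost of the doomed lives is at most $\mathrm{OPT}$. The total cost of the distinct pages requested is also at most $\mathrm{OPT}$.

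### 3.1. Proof of Theorem 2.1

Join the periods during which artificial time runs into one interval $[0,T]$. We first bound the cost by a multiple of $\mathrm E[T]$, and then bound $\mathrm E[T]$.

A *phase* of a class begins when the class is created or its level is reset, and lasts until the next reset or until the class is empty. By (2.2), the integral of $\rho_\gamma$ over a phase is at most $c_\gamma\ln(k+1)\le mc_\gamma$. Call a life *resident* while it is in progress and Policy A holds its page. A life is resident during at most two phases, so

$$
\int_{\{q\text{ resident}\}}\rho_q\,\mathrm d\tau\le2mc_q.
\tag{3.1}
$$

At the largest scale we have $Y_j(\sigma)\le1$, and so $\rho_\gamma\ge1/(2k)$. Hence every miss is served in finite time, and $T$ is bounded by a constant depending on the request sequence.

The *exposure* of a life is the amount by which the level of its class has risen while the life was resident and unmarked. An unmarked resident life has exposure $x_\gamma$, and a marked one has exposure $0$. Let $C$ be the sum over all lives $q$ of $c_q$ times the final exposure, and let $D$ be the sum of $c_q$ over the lives evicted by Policy A. The probability that a life is evicted at random equals its expected exposure. Any other eviction occurs at exposure $1$. Therefore

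$$
\mathrm E[D]\le2\,\mathrm E[C],\qquad \text{cost of Policy A}\le2D+\mathrm{OPT},
\tag{3.2}
$$

where the last term pays for the pages resident at the end.

By (2.1) and (2.2), scale $\sigma$ contributes to the rate of growth of $C$ at most

$$
\sum_j\bigl(Y_j(\sigma)-Y_{j+1}(\sigma)\bigr)f(Y_j(\sigma))+\sum_\gamma\frac{u_\gamma n_\gamma}{\sigma k}
\le\int_0^kf(y)\,\mathrm dy+1\le40r^2+2.
$$

Summing over the scales gives

$$
C\le41mr^2T.
\tag{3.3}
$$

The first lemma says that exposure rarely accumulates without evictions.

**Lemma 3.1.** *Consider a family of lives determined at a stopping time. At each later moment, let $A$ be the total exposure they have gained since that time and let $N$ be the number of them evicted since then. Put $Z=\sup(A-2N)$. Conditionally on the past at the stopping time,*

$$
\mathrm E[(Z-2r)^+]\le2\cdot2^{-r}.
$$

*Proof.* The random evictions in the family form a counting process with compensator $A$, and the other evictions only increase $N$. Hence $\mathrm e^{A/2}2^{-N}$ is a nonnegative supermartingale starting at $1$. It dominates $\mathrm e^{(A-2N)/2}$, so the maximal inequality gives $\mathrm P(Z>z)\le\mathrm e^{-z/2}$. Integrate over $z\ge2r$. ∎

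A *hole* is a safe life that is in progress and has been evicted by Policy A. Let $b_\gamma$ be the number of holes in class $\gamma$, let $X_\gamma$ be the total exposure of its safe resident lives, and put

$$
\zeta_\gamma=(X_\gamma-6b_\gamma-1-4r)^+.
$$

**Lemma 3.2.** *We have*

$$
\mathrm E\int_0^T\sum_\gamma\rho_\gamma\zeta_\gamma\,\mathrm d\tau\le4m^22^{-r}\,\mathrm E[C].
$$

*Proof.* Within a phase, $X_\gamma$ starts at $0$ and has no upward jumps. If it never reaches $1$, then $\zeta_\gamma=0$ throughout the phase. Otherwise, stop when it first equals $1$, and list the safe unmarked resident lives of the class, starting with the one that will end last. Since the request sequence is fixed, this list is determined at the stopping time. For each power of two $i$ not exceeding its length, let $A_i$, $N_i$ and $Z_i$ be the quantities of Lemma 3.1 for the first $i$ lives. There are at most $m$ such values of $i$.

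At a later moment of the phase, the listed lives still in progress are the first $n$, for some $n$. If the level has risen by $x$ since the stopping time, then $X_\gamma\le1+nx$. When $n\ge1$, choose the power of two $i\in(n/2,n]$. Each of the first $i$ lives has either gained exposure $x\le1$ or become a hole. Consequently

$$
ix\le A_i+N_i\le3N_i+Z_i\le3b_\gamma+Z_i.
$$

Thus $\zeta_\gamma\le2\sum_i(Z_i-2r)^+$ throughout the phase. By Lemma 3.1, the conditional expectation of the integral of $\rho_\gamma\zeta_\gamma$ over the phase is at most $mc_\gamma\cdot4m2^{-r}$. Each phase in which $X_\gamma$ reaches $1$ contributes at least $c_\gamma$ to $C$, and summing over these phases proves the lemma. ∎

For a doomed life $q$, call a class $\gamma$ *near* if $j(q)\le j(\gamma)<j(q)+r$, and *far* if $j(\gamma)\ge j(q)+r$. Only these classes affect $\rho_q$. Lemma 3.2 will control the near classes. There may be too many far classes to treat one at a time, so we treat them together, using the fact that $q$ begins at a fixed place in the request sequence.

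For each rounded size $u$, consider the safe far lives of that size which are in progress when $q$ begins. This family is not random. Let $Z_{q,u}$ be its supremum in Lemma 3.1, taken from the start of the sequence, and put

$$
B_q=\sum_u(Z_{q,u}-2r)^+,\qquad\text{so that}\qquad \mathrm E[B_q]\le2m2^{-r}.
\tag{3.4}
$$

Say that a life generates *activity* equal to the exposure it gains, plus one unit when it ends if it ends in a miss. Let $K_{q,u}$ be the activity generated by far lives of rounded size $u$ since $q$ began.

Now consider a moment at which time is running. Let $S$ be the total rounded size of the resident doomed lives and let $H$ be that of the holes. The requested page does not fit alongside the resident pages. It does fit alongside the pages of all safe lives in progress, because the offline policy holds all of these. So the true size of the holes is less than the true size of the resident doomed lives, and

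$$
H<2S,\qquad1\le S\le k.
\tag{3.5}
$$

From now on, let $\sigma=\sigma(\tau)$ be the scale with $S\le\sigma<2S$, and put

$$
J_q=\sum_{u\le\sigma}\frac u\sigma K_{q,u}.
$$

**Lemma 3.3.** *At every moment at which time is running,*

$$
1\le2m\sum_\gamma\rho_\gamma\zeta_\gamma+2\sum_q\rho_q\,(1+4mB_q+8mJ_q),
\tag{3.6}
$$

*where the second sum is over the resident doomed lives.*

*Proof.* Fix such a life $q$ and write $Y=Y_{j(q)}(\sigma)$. This is the sum, over resident near and far lives of rounded size $u\le\sigma$, of $u/\sigma$ times the exposure. The doomed lives contribute at most $S/\sigma\le1$.

For a near class we use $X_\gamma\le6b_\gamma+1+4r+\zeta_\gamma$. The weights $u_\gamma/\sigma$ of the near classes in the sum add up to at most $2r$. Write

$$
R_q=\sum_{\gamma\text{ near},\ u_\gamma\le\sigma}\frac{u_\gamma}{\sigma}\zeta_\gamma.
$$

Next consider the safe far lives of rounded size $u$, and let $b$ be the present number of holes among them. When $q$ began, the total exposure of those then in progress was at most $Z_{q,u}$ plus twice the number of them already evicted. Each of those evicted lives is either still a hole or has since ended in a miss. Adding the exposure gained since $q$ began, we find that the present exposure of the resident ones is at most $Z_{q,u}+2b+2K_{q,u}$.

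Combining these bounds and using (3.5) gives

$$
\begin{aligned}
Y&\le1+\frac{6H}{\sigma}+2r(1+4r)+4r+B_q+2J_q+R_q\\
&\le10r^2+B_q+2J_q+R_q.
\end{aligned}
\tag{3.7}
$$

Suppose that, for some $q$, both $Y>40r^2$ and $R_q\ge Y/2$. Every near class satisfies $Y_{j(\gamma)}(\sigma)\le Y$, so (2.1) gives

$$
\sum_\gamma\rho_\gamma\zeta_\gamma\ge f(Y)R_q\ge\frac1{2m},
$$

and (3.6) follows.

Otherwise, for each $q$, either $Y\le40r^2$ or (3.7) gives $Y\le4B_q+8J_q$. In both cases $1/f(Y)\le1+4mB_q+8mJ_q$. Since $\rho_q\ge(u_q/\sigma)f(Y)$, we obtain

$$
\frac{u_q}{\sigma}\le\rho_q\,(1+4mB_q+8mJ_q).
$$

The left-hand sides sum to $S/\sigma>\frac12$, which again gives (3.6). ∎

We now integrate (3.6) over $[0,T]$. By (3.1) and (3.4),

$$
2\,\mathrm E\int_0^T\sum_q\rho_q(1+4mB_q)\,\mathrm d\tau
\le4m(1+8m^22^{-r})\,\mathrm{OPT}\le5m\,\mathrm{OPT}.
\tag{3.8}
$$

To bound the terms containing $J_q$, consider an increment of activity generated by a life $p$. It affects only doomed lives $q$ that are resident when it occurs and satisfy $c_q/u_q\le2^{-r}c_p/u_p$. List these as $q_1,q_2,\dots$, starting with the one that stays resident longest. From this moment on, while $q_i$ is resident we have $\sigma\ge u_{q_1}+\dots+u_{q_i}$. By (3.1), the contribution to $\int\sum_q\rho_qJ_q\,\mathrm d\tau$, per unit of this activity, is at most

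$$
\sum_i\frac{2mc_{q_i}u_p}{u_{q_1}+\dots+u_{q_i}}
\le2m2^{-r}c_p\sum_i\frac{u_{q_i}}{u_{q_1}+\dots+u_{q_i}}
\le2m^22^{-r}c_p,
$$

since the last sum is at most $1+\ln k\le m$. The total activity, weighted by $c_p$, is at most $C+D$. Hence, by (3.2),

$$
\mathrm E\int_0^T\sum_q\rho_qJ_q\,\mathrm d\tau\le6m^22^{-r}\,\mathrm E[C].
\tag{3.9}
$$

Lemmas 3.2 and 3.3, together with (3.8) and (3.9), give

$$
\mathrm E[T]\le5m\,\mathrm{OPT}+104m^32^{-r}\,\mathrm E[C].
$$

By (3.3) and the choice of $r$,

$$
\mathrm E[C]\le205m^2r^2\,\mathrm{OPT}+\tfrac12\mathrm E[C].
$$

As $C$ is bounded, $\mathrm E[C]\le410m^2r^2\,\mathrm{OPT}$, and the theorem follows from (3.2). ∎

### 3.2. Proof of Theorem 2.2

Policy B never evicts a marked page. Consequently the sets of marked pages, the clock, and all of $V_\gamma$, $M_\gamma$, $x_\gamma$, $y_\gamma$ and $z_\gamma$ are determined by the request sequence alone. Also $N_\gamma\in\{\lfloor z_\gamma\rfloor,\lceil z_\gamma\rceil\}$ and $\mathrm E[N_\gamma]=z_\gamma$. We omit the subscript $\gamma$ when discussing one class.

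We first check that the policy is well defined and fits in the cache. As the clock advances, each $y$ is nonincreasing and continuous, including at the end of a phase. If the advance continued, $\sum_\gamma y_\gamma$ would fall in finite time to the size of the requested page, which is at most $g$. So step 2 ends. Step 3 can be carried out because $N\le\lfloor d/u\rfloor$.

After step 3, the class occupies at most $y+u(z-N)$. This is immediate if $z=xd/u$. If instead $z=\lfloor d/u\rfloor$, then $N=z$ and $d-uN<u$, so no unmarked page remains and the bound holds again. For each rounded size $u$, the $N_\gamma$ telescope, giving $\sum(z_\gamma-N_\gamma)<1$ over the classes of that size. The total occupied is thus less than $g+2w=k$ in case (ii). In case (i) it is an integer less than $k+1$.

For a phase of a class, let $P$ be the set of pages marked at the end of the previous phase. Call a page *new* if it is marked in this phase and is not in $P$, and let $a^*$ be the number of new pages in the whole phase. Let $W$ be the total increase of $c_\gamma x_\gamma d_\gamma/u_\gamma$, summed over all classes. These quantities start at $0$ and increase only through the growth of $x_\gamma$.

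**Lemma 3.4.** *The expected rounded cost of Policy B is at most*

$$
10W+\sum_{\text{classes and phases}}c\,\bigl((1+2L)a^*+\varepsilon|P|\bigr).
$$

*Proof.* Fix a class and a phase. Between requests, let $a$ be the number of new pages so far, $s$ the number of unmarked pages of $P$, and $b$ the number of these that have been evicted. All of $P$ is resident at the start of the phase. So the evicted pages are always the first $b$ of the $s$ unmarked pages in the random order.

The total size of the resident unmarked pages is $M-V$, plus the size of the new pages, minus the size of the $b$ evicted pages. This is at most $d+2ua-ub$. Hence step 3 makes no eviction once $b\ge2a+N$. Put

$$
e=(b-2a-N)^+.
$$

New pages account for at most $a^*$ misses in the phase. Every other miss is for an unmarked page of $P$, and we separate these according to the value of $e$ just before the request.

Let $\chi$ indicate such a miss with $e>0$. For every request, whatever its class, we have

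$$
\chi\le e_{\text{before}}-e_{\text{after}}+(N_{\text{before}}-N_{\text{after}})^+.
\tag{3.10}
$$

Indeed, if the phase does not end during the request, then the miss reduces $b$ by one, $a$ does not decrease, and step 3 does not raise $b$ above $2a+N$. If the phase does end, then $e_{\text{after}}=0$.

For any real $t$ and $t'$ we have $\mathrm E|\lfloor t+\theta\rfloor-\lfloor t'+\theta\rfloor|=|t-t'|$. A change in $z_\gamma$ affects $N_{\gamma'}$ only when $u_{\gamma'}=u_\gamma$ and $c_{\gamma'}\le c_\gamma$, and these rounded costs sum to at most $2c_\gamma$. Thus the changes during one request satisfy

$$
\sum_\gamma c_\gamma\,\math{E}|\Delta N_\gamma|\le4\sum_\gamma c_\gamma|\Delta z_\gamma|.
$$

The total increase of $z$ is at most that of $xd/u$, and its total decrease is at most its total increase. Since $e$ starts at $0$, summing (3.10) shows that the misses with $e>0$ have expected rounded cost at most $8W$.

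A miss with $e=0$ requires the requested page to be among the first $2a+N$ of the $s$ unmarked pages of $P$. That set of $s$ pages is not random, and its order is independent of $\theta$. The probability of such a miss is therefore at most

$$
\min\Bigl\{1,\frac{2a^*}{s}\Bigr\}+\frac zs.
\tag{3.11}
$$

Each value of $s$ occurs for at most one request to an unmarked page of $P$. So the first terms in (3.11) sum over the phase to at most

$$
\int_0^{|P|}\min\Bigl\{1,\frac{2a^*}{t}\Bigr\}\,\mathrm dt\le\varepsilon|P|+2a^*\ln\frac1\varepsilon.
$$

The second term vanishes if $d<u$. If $d\ge u$, it is at most $2x$, because $d\le2us$. In that case, marking the requested page decreases $xd/u$ by at least $x$. Weighted by rounded cost, the second terms therefore sum to at most $2W$. ∎

It remains to compare the bound in Lemma 3.4 with $\mathrm{OPT}$. Call a page *recent* if it has been marked in the current or previous phase of its class. At a clock value $v$ passed during step 2, let $U_\gamma$ be the total size of the recent pages of class $\gamma$, and put

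$$
U=\sum_\gamma U_\gamma,\qquad\Gamma=U-h,\qquad I=\int\Gamma\,\mathrm dv,
$$

where the integral runs up to the final clock value.

After serving the current request, the offline policy lacks recent pages of total size at least $\Gamma$. Each of these is in a doomed life. During one life, a page is recent for clock time at most $4c/u$, and its size is less than $2u$. Hence

$$
I\le8\,\mathrm{OPT}.
\tag{3.12}
$$

While the clock advances, $U\ge\sum_\gamma y_\gamma>g$. Thus $\Gamma\ge k-h+1$ in case (i), and $\Gamma\ge(k-h)/3\ge(k-h+1)/4$ in case (ii). In both cases $\Gamma\ge\varepsilon k$, and we have

$$
\varepsilon U\le2\Gamma,\qquad\sum_\gamma(U_\gamma-y_\gamma)\le\Gamma.
\tag{3.13}
$$

In the first half of a phase, $cxd/u$ grows at rate $L(x+\varepsilon)d$. Since $xd=\max\{M,V\}-y\le U_\gamma-y$ and $d\le U_\gamma$, (3.13) gives

$$
W\le3LI.
\tag{3.14}
$$

The pages of $P$ are recent throughout a phase, so a completed phase contributes at least $2c|P|$ to $\int U\,\mathrm dv$. Over the final, uncompleted phases, $\sum c|P|\le\mathrm{OPT}$, because the pages counted are distinct. By (3.13),

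$$
\varepsilon\sum c|P|\le I+\mathrm{OPT}.
\tag{3.15}
$$

Finally, between two successive occasions on which a page is new, there is a completed phase in which it belongs to $P$ and is never marked. During the second half of that phase $y=V$, so the whole size of the page is counted in $U_\gamma-y$ for clock time $c/u$. It therefore contributes at least $c$ to the integral of that quantity. Charging first appearances directly to the offline policy, and using (3.13) for the rest, we obtain

$$
\sum ca^*\le I+\mathrm{OPT}.
\tag{3.16}
$$

Substituting (3.12) and (3.14)–(3.16) into Lemma 3.4 bounds the expected rounded cost by $(258L+18)\,\mathrm{OPT}$. True costs are less than twice the rounded costs, and $L\ge\ln5$. The expected cost is therefore at most $540L\,\mathrm{OPT}$. ∎
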